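# A Process with the Three-Dimensional Marginals of Brownian Motion Whose Global Modulus of Continuity Is the Local One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimates of Dobric and Marano for the moduli of continuity of Brownian motion use only its three-dimensional marginals. We ask how far they can be improved for a continuous process on $[0,1]$ with these marginals. A modified Lévy–Ciesielski construction gives such a process whose global modulus is $\sqrt{2\delta\ln\ln(1/\delta)}$, the local modulus of Brownian motion. In particular, it has no fast times. For fixed $\varepsilon>0$ and $\delta\to0$, the probability that some increment over a time at most $\delta$ exceeds $\sqrt{1+\varepsilon}$ times this modulus is $(\ln(1/\delta))^{-\varepsilon+o(1)}$. No process with Brownian two-dimensional marginals admits a smaller constant in the modulus or a better exponent. Brownian four-dimensional marginals force Lévy's modulus.

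## 1 Introduction

We construct a process that cannot be told from a Brownian motion $(W_t)_{t\in[0,1]}$ by observing it at three times, but whose increments obey the iterated logarithm bound uniformly over the unit interval. Write $Lx=\ln x$ and $L_2x=\ln\ln x$. The global and local moduli of $W$ are

$$g(x)=\sqrt{2xL\tfrac1x},\qquad h(x)=\sqrt{2xL_2\tfrac1x}.$$

For a continuous process $X$, for $0<\delta\le2^{-4}$, and for $f=g$ or $f=h$, define the maximal deviation

$$M_f(X,\delta)=\sup_{\substack{0\le t<s\le1\\ s-t\le\delta}}\frac{|X_s-X_t|}{f(s-t)}.$$

Dobric and Marano [6] treat both moduli by one method. After enlarging the moduli by factors that tend to one, they bound the probability of a deviation beyond $\sqrt{1+\varepsilon}$ by $K(\varepsilon)\delta^\varepsilon(L\frac1\delta)^{3/2}$ in the global case and by $K(\varepsilon)(L\frac1\delta)^{-\varepsilon/2}$ in the local case. Their probabilistic input is a union bound over Lévy–Ciesielski coefficients and over certain values and increments of the truncated process. Each of these quantities depends on at most three values of the path.

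Following Föllmer, Wu and Yor [7], call a continuous process $X$ on $[0,1]$ a *weak Brownian motion of order $k$* if $(X_{t_1},\dots,X_{t_k})$ and $(W_{t_1},\dots,W_{t_k})$ have the same law for all $t_1,\dots,t_k$. The argument of [6] thus applies equally to every weak Brownian motion of order three. We determine how much better than its conclusion such a process can be.

In section two we set up the Lévy–Ciesielski construction on two dyadic grids. In section three we use it to build a weak Brownian motion $X$ of order three such that, whenever $0<\varepsilon'<\varepsilon$ and $0<\delta\le2^{-4}$,

$$\mathbb P\left(M_h(X,\delta)\le\sqrt{1+\varepsilon}\right)\ge1-C(\varepsilon,\varepsilon')\left(L\tfrac1\delta\right)^{-\varepsilon'}.$$

For this process, then, $g$ can be replaced by $h$ in the global estimate. Its global deviation even has a better tail exponent than the one obtained in [6] for the local deviation.

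In section four we show that nothing further can be gained. Every weak Brownian motion $X$ of order two satisfies, for fixed $\varepsilon>0$ and $\delta\to0$,

$$\mathbb P\left(M_h(X,\delta)>\sqrt{1+\varepsilon}\right)\ge\left(L\tfrac1\delta\right)^{-\varepsilon-o(1)},$$

and $\lim_{\delta\to0}M_h(X,\delta)\ge1$ almost surely. Every weak Brownian motion of order four has Lévy's exact modulus $g$, and for it the power $\delta^\varepsilon$ in [6] cannot be improved. These lower bounds use standard second moment arguments. The main contribution is the example.

For $W$ itself much finer results are known, among them the integral test of Chung, Erdős and Sirao [5], the extreme value laws in [9] and [10], and the deviation frequencies in [8]. The work closest to ours is [7], which constructs non-Brownian weak Brownian motions of every order, with laws equivalent or singular to Wiener measure. From [7] we take the idea of perturbing a density by a function whose conditional expectations vanish. Martingale examples of order one are given in [2]. Bayraktar, Das and Kim [1] use non-Gaussian Lévy–Ciesielski coefficients, which preserves the Brownian covariance but not the marginals. The thresholds for random walks with $k$-wise independent steps in [3] and [13] are similar in spirit, although that hypothesis does not prescribe the marginals of the walk. We know of no earlier weak Brownian motion of order three for which Lévy's theorem [11] fails.

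The idea of the example is as follows. Lévy's logarithm comes from the $2^n$ independent chances of seeing a large coefficient at level $n$. Large coefficients cannot be removed, since each coefficient must remain normal, but they can be made to occur together. We group them into windows, and we write the law in each window as a mixture of laws that share the same one-dimensional marginals but allow coefficients of different sizes. All windows then use the same component of the mixture. To detect this dependence one needs two observations in each of two windows, hence four in all.

*Remark 1.* Unlike those of [6], our constants are not explicit, and tail exponents are determined only up to $o(1)$. The letter $C$ denotes constants that may change from line to line. They are absolute unless a dependence is indicated.

*Remark 2.* We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The bound $\mathbb P(|Z|>x)\le e^{-x^2/2}$ for a standard normal $Z$ is used without mention.

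## 2 The Lévy–Ciesielski Construction on Two Grids

The first grid consists of the intervals $[k2^{-n},(k+1)2^{-n}]$ with $n\ge0$ and $k\in\mathbb Z$. The second consists of their translates by $1/3$. We call $n$ the *level* and $k$ the *position* of such an interval. Let $\mathcal D_n$ be the set of intervals of level $n$, from either grid, that meet $(0,1)$. It has at most $2^{n+2}$ members. Put $\mathcal D=\bigcup_n\mathcal D_n$.

Let $\Lambda_I$ be the symmetric tent function supported on $I$ with height $|I|^{1/2}/2$. Its derivative is the normalized Haar function of $I$. Adding independent Lévy–Ciesielski expansions for the two grids gives a Brownian motion

$$W_t=\frac1{\sqrt2}\Big(\ell_t+\sum_{I\in\mathcal D}Z_I\big(\Lambda_I(t)-\Lambda_I(0)\big)\Big),\qquad 0\le t\le1.\tag{1}$$

Here $\ell_t=tZ+\min(t,\frac13)Z'+(t-\frac13)^+Z''$, and $Z,Z',Z''$ and the $Z_I$ are independent standard normal variables.

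For $2^{-n-1}<s-t\le2^{-n}$ put $\Delta_I=(\Lambda_I(s)-\Lambda_I(t))/\sqrt{2(s-t)}$. At most four of these numbers are nonzero at each level. Bessel's inequality, together with the slopes and heights of the tents, gives

$$\sum_{I\in\mathcal D}\Delta_I^2\le1,\qquad|\Delta_I|\le2^{-|j-n|/2}\quad(I\in\mathcal D_j).\tag{2}$$

The *core* of an interval $J$ is the concentric closed interval of length $\frac34|J|$. The endpoints of level $j$ in one grid are at distance at least $2^{-j}/3$ from those in the other. Any point is therefore at distance at least $2^{-j}/6$ from all such endpoints of one of the grids. It follows that *every interval of length at most $2^{-j-5}$ lies in the core of a grid interval of level $j$*. This is the one-third trick of harmonic analysis (see, for example, [12]), and it is our reason for using two grids.

Functions on $[0,1]$ that vanish at both endpoints are extended by zero. For such a function put

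$$f_J(t)=|J|^{1/2}f\big((t-\min J)/|J|\big).$$

This operation takes tents to tents. Write $\Lambda=\Lambda_{[0,1]}$ and $\Lambda_{ik}=\Lambda_{[k2^{-i},(k+1)2^{-i}]}$. For a sequence $\eta=(\eta_*,(\eta_{ik})_{i\ge0,\,0\le k<2^i})$ define the *mask* $\Xi^\eta$ and the norm $\|\eta\|$ by

$$\Xi^\eta=\eta_*\Lambda+\sum_{i,k}2^{-i/4}\eta_{ik}\Lambda_{ik},\qquad\|\eta\|=\max\Big(|\eta_*|,\ \sup_{i,k}2^{-i/8}|\eta_{ik}|\Big).$$

Let $\gamma$ be the law under which the coordinates of $\eta$ are independent and standard normal. Summing over $i$ gives

$$\|\Xi^\eta\|_\infty\le2\|\eta\|,\qquad\gamma(\|\eta\|>A)\le Ce^{-A^2/2}\quad(A\ge1).\tag{3}$$

Finally, let $f$ be absolutely continuous on $[0,1]$ with $f(0)=f(1)=0$, and suppose that $f'$ has finite total variation $V(f)$ on $(0,1)$. Then $\|f\|_\infty$ and $\|f'\|_\infty$ are at most $V(f)$. Write the expansion of $f$ in tents as $f=\sum2^{-i/4}\hat f_{ik}\Lambda_{ik}$. Since $2^{-i/4}\hat f_{ik}=-\int\Lambda_{ik}\,df'$, we have $\sum_k|\hat f_{ik}|\le2^{-i/4}V(f)/2$. Hence

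$$\sum_{i,k}2^{i/8}|\hat f_{ik}|\le7V(f).\tag{4}$$

## 3 Global Maximal Deviations for a Weak Brownian Motion of Order Three

In this section we construct the example. The first subsection develops changes of measure that preserve one-dimensional marginals. The second applies them at every high level of (1).

### 3.1 Preliminaries

Adding a function $f$ to a mask changes its law by a Cameron–Martin density, which is exponential in the size of $f$. The first lemma shows that, on one-dimensional marginals, a uniformly small $f$ has the same effect as a signed density of only polynomial size.

**Lemma 1.** *Let $A,v\ge1$. There is a Borel function $\chi_A$ with $\mathbf 1_{\{\|\eta\|\le A\}}\le\chi_A(\eta)\le1$ and the following property. Suppose that*

$$f=0\text{ outside }[\tfrac18,\tfrac78],\qquad\|f\|_\infty\le\frac1{8A},\qquad V(f)\le v.\tag{5}$$

*Then there is a function $H_f(\eta)$, jointly Borel in $(f,\eta)$, such that $|H_f|\le CA^2v^2$ and*

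$$\int F\big(f(t)+\Xi^\eta(t)\big)\chi_A(\eta)\,d\gamma=\int F\big(\Xi^\eta(t)\big)H_f(\eta)\,d\gamma$$

*for every $t$ and every bounded Borel function $F$.*

*Proof.* Choose a smooth $\chi_0$ with $\mathbf 1_{[-A,A]}\le\chi_0\le\mathbf 1_{[-A-1,A+1]}$ and $|\chi_0'|\le2$, and put $\rho=\chi_0\varphi$. Let $K\ge2$ be a constant to be fixed below. For $|y|\le1/A$ define

$$\Psi(z,y)=\Phi(z)-\frac1K\int_{z-y}^z\rho(x)\,dx.$$

Then $\Psi(z,y)=\Phi(z)$ for $|z|\ge A+2$, and

$$\Psi_z=\varphi(z)+K^{-1}\big(\rho(z-y)-\rho(z)\big)\ge\varphi(z)/2.$$

So the equation $\Psi(x+\psi(x,y),y)=\Phi(x)$ defines a smooth function $\psi$, and $\psi(x,0)=0$. If $x$ is standard normal, then $x+\psi(x,y)$ has density $\Psi_z(\cdot,y)$. For bounded Borel $F$ this says

$$\int F(x+y)\chi_0\varphi\,dx=\int F(x)(\chi_0-K)\varphi\,dx+K\int F\big(x+\psi(x,y)\big)\varphi\,dx.\tag{6}$$

For $|z|\le A+2$ we have $\varphi(z-y)\le e^3\varphi(z)$, and therefore

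$$|\Psi_y|\le\frac{C\varphi(z)}K,\qquad|\Psi_{yy}|+|\Psi_{yz}|\le\frac{CA\varphi(z)}K,\qquad|\Psi_{zz}|\le CA\varphi(z).$$

Implicit differentiation gives

$$\psi_y=-\frac{\Psi_y}{\Psi_z},\qquad\psi_{yy}=-\frac{\Psi_{yy}+2\Psi_{yz}\psi_y+\Psi_{zz}\psi_y^2}{\Psi_z}.$$

Both vanish when $|x+\psi|>A+2$. Thus $|\psi_y|\le C/K$ and $|\psi_{yy}|\le CA/K$ for all $x$.

Put $y(t)=f(t)/\max(\Lambda(t),\frac18)$. Since $\Lambda\ge\frac18$ on the support of $f$, we have $f=\Lambda y$ and $|y|\le1/A$. The product rule gives $V(y)\le Cv$. Let $w_x(t)=\Lambda(t)\psi(x,y(t))$. By the chain and product rules, $V(w_x)\le CAv^2/K$. Take $K$ to be a sufficiently large absolute multiple of $A^2v^2$. Then (4) yields

$$\sum_{i,k}2^{i/8}|(\hat w_x)_{ik}|\le1/A\quad\text{for all }x.\tag{7}$$

Write $\eta=(x,\eta')$ with $x=\eta_*$, so that $\Xi^\eta=x\Lambda+\Xi'$, where $\Xi'$ depends only on $\eta'$. Set $\chi_A(\eta)=\chi_0(x)\mathbf 1_{\{\|\eta'\|\le A\}}$. Apply (6), with $y=y(t)$, to the function $z\mapsto F(z\Lambda(t)+\Xi'(t))$, and integrate over $\{\|\eta'\|\le A\}$. In the last term the argument of $F$ is $x\Lambda(t)+w_x(t)+\Xi'(t)$. For fixed $x$, this amounts to translating $\eta'$ by $\hat w_x$. The Cameron–Martin formula now gives the required identity with

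$$H_f(\eta)=(\chi_0(x)-K)\mathbf 1_{\{\|\eta'\|\le A\}}+K\,\mathbf 1_{\{\|\eta'-\hat w_x\|\le A\}}\exp\Big(\langle\eta'-\hat w_x,\hat w_x\rangle+\tfrac12\langle\hat w_x,\hat w_x\rangle\Big),$$

where $\langle\cdot,\cdot\rangle$ is the usual pairing of sequences. By (7), the exponent is at most $3/2$ wherever its indicator is nonzero. Hence $|H_f|\le6K$. Measurability is clear from the formula. ∎

Call a bounded random variable $U$ *invisible* to a random function $Y$ if $\mathbb E[UF(Y(t))]=0$ for all $t$ and all bounded Borel $F$. Invisible variables form a vector space. If $U\ge-1$ is invisible, then $1+U$ is a probability density under which every $Y(t)$ keeps its law. The next lemma produces invisible variables that move mass from an event $B$ to an event $D$.

**Lemma 2.** *Let $J$ be an interval, $\alpha>0$ and $A,v\ge1$. Let $G_\omega$ be a random continuous function on a probability space $(\Omega,\mu)$, and let $B,D$ be disjoint events. Suppose that $\pi$ is a measure on $\Omega\times\Omega$ whose first marginal is $\mathbf 1_B\mu$ and whose second marginal is at most $q\mathbf 1_D\mu$. Suppose also that, for $\pi$-almost every $(\omega,\omega')$,*

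$$G_\omega-G_{\omega'}=\alpha f_J\quad\text{for some }f\text{ satisfying (5)}.$$

*Then there is a function $H(\omega,\eta)$ with $|H|\le CA^2v^2q\,\mathbf 1_D(\omega)$ such that, under $\mu\otimes\gamma$, the variable $U=\mathbf 1_B(\omega)\chi_A(\eta)-H$ is invisible to $Y=G_\omega+\alpha\Xi^\eta_J$.*

*Proof.* Apply Lemma 1 for each pair $(\omega,\omega')$ to obtain

$$\mathbb E\big[\mathbf 1_B\chi_AF(Y(t))\big]=\iint F\big(G_{\omega'}(t)+\alpha\Xi_J^\eta(t)\big)H_f(\eta)\,d\gamma\,d\pi.$$

Take the image of the signed measure $H_f\,d\pi\,d\gamma$ under $(\omega,\omega',\eta)\mapsto(\omega',\eta)$. Its absolute value is at most $CA^2v^2q\,\mathbf 1_D\,\mu\otimes\gamma$. Let $H$ be its density with respect to $\mu\otimes\gamma$. ∎

The last lemma is where the number three enters. The time $0$ is included because (1) subtracts the value at $0$.

**Lemma 3.** *Let $J_1,\dots,J_N$ be intervals with disjoint interiors, and assume that $N=1$ or that no interior contains $0$. Let $Y_i$ be a random function on $(\Omega_i,\mu_i)$ that vanishes outside the interior of $J_i$. Suppose that $\mu_i=\sum_\tau p_\tau\mu_i^\tau$ is a finite mixture, with weights independent of $i$, and that every $Y_i(t)$ has the same law under each $\mu_i^\tau$ as under $\mu_i$. Put $Y=\sum_iY_i$. Then, for all $t_1,t_2,t_3$, the vector $(Y(0),Y(t_1),Y(t_2),Y(t_3))$ has the same law under $\sum_\tau p_\tau\bigotimes_i\mu_i^\tau$ as under $\bigotimes_i\mu_i$.*

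*Proof.* For $N=1$ the two measures coincide. Otherwise $Y(0)=0$, and we may number the intervals so that each interior, except possibly that of $J_1$, contains at most one of the three times. For $i\ge2$ the law of $(Y_i(t_1),Y_i(t_2),Y_i(t_3))$ is then the same under $\mu_i^\tau$ as under $\mu_i$. Replace $\mu_i^\tau$ by $\mu_i$ for these $i$, and sum over $\tau$. ∎

### 3.2 Global maximal deviations

We prove three theorems. The first bounds a whole class of coefficients by one random variable with a nearly normal tail. The second assembles the classes into a process, and the third estimates its increments.

Let $n\ge n_0$, where $n_0$ is an absolute constant, large enough for all the inequalities below. Put

$$\lambda=\lambda_n=\lceil Ln\rceil,\qquad a=a_n=\lceil13\log_2\lambda\rceil,\qquad b=b_n=\lceil11\log_2n\rceil.$$

For each $I\in\mathcal D_n$ choose a *small window* $J(I)\in\mathcal D_{n-a}$ whose core contains $I$. For each $J\in\mathcal D_{n-a}$ choose a *large window* $Q(J)\in\mathcal D_{n-b}$ whose core contains $J$. Partition $\mathcal D_n$ into *classes* according to the following data:

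- the grid of $I$, and the position of $I$ modulo $\lambda$;
- the grid of $J(I)$, and whether its interior contains $0$;
- the grid of $Q(J(I))$, and whether its interior contains $0$.

There are at most $32\lambda$ classes. The small windows of a class satisfy the condition on the intervals in Lemma 3, and so do its large windows.

To a class $c$ we attach a real coordinate $\zeta_I$ for each $I\in c$, and sequences $\eta_J$ and $\eta_Q$ for each of its small and large windows. Different classes have separate coordinates, even when they share a window. Given numbers $\sigma_I\in[0,1]$, define

$$Y_c=\sum_{I\in c}\sigma_I\zeta_I\Lambda_I+\lambda^{-4}\sum_J\Xi_J^{\eta_J}+n^{-3}\sum_Q\Xi_Q^{\eta_Q}.\tag{8}$$

**Theorem 1.** *Let $c$ be a class of level $n\ge n_0$. There is a joint law for its coordinates and a random variable $T_c\ge0$ with the following properties.*

1. *Each $\zeta_I$ is standard normal, and each $\eta_J$ and $\eta_Q$ has law $\gamma$. For all $t_1,t_2,t_3$, the vector $(Y_c(0),Y_c(t_1),Y_c(t_2),Y_c(t_3))$ has the law it would have if all coordinates were independent.*
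2. *$\mathbb Ee^{T_c}\le\lambda^{69}$.*
3. *With probability at least $1-e^{-\lambda^2/9}$, all intervals and windows of the class satisfy*
$$\zeta_I^2\le2T_c,\qquad\|\eta_J\|\le\lambda,\qquad\|\eta_Q\|\le n.$$

*Proof.* We first use the masks on the small windows to control the $\zeta_I$, at a cost polynomial in $\lambda$. This control fails in a tiny fraction of the small windows. We then use the masks on the large windows to remove those failures.

*Step 1: small windows.* Fix a small window $J$. There are at most $2^a\le2\lambda^{13}$ intervals $I\in c$ with $J(I)=J$. In this step, sums and maxima over $I$ run over these intervals. Let $\mu_J$ be the law under which these $\zeta_I$ and the coordinates of $\eta_J$ are independent and standard normal. Put

$$Y_J=\sum_I\sigma_I\zeta_I\Lambda_I+\lambda^{-4}\Xi_J^{\eta_J}.$$

Let $\tau_0=\lceil67L\lambda\rceil$. For integers $\tau_0<\tau\le\lambda^2$ define

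$$D=\{\max\zeta_I^2/2\le\tau_0\},\qquad B_\tau=\{\tau-1<\max\zeta_I^2/2\le\tau\},\qquad p_\tau=\lambda^{66}e^{-\tau}.$$

Then $\mu_J(D)\ge3/4$ and $\mu_J(B_\tau)\le2^ae^{1-\tau}$. Also $p_{\tau_0}:=1-\sum_{\tau>\tau_0}p_\tau\ge1/2$.

We apply Lemma 2 to the variables $\zeta_I$, with $\alpha=\lambda^{-4}$ and $A=\lambda$. Take for $\pi$ the product of their Gaussian law restricted to $B_\tau$ and their Gaussian law conditioned on $D$. We may then take $q=C\lambda^{13}e^{-\tau}$. The function $f$ is a combination of at most $2^a$ tents on nonoverlapping intervals of length $2^{-a}$ in $[\frac18,\frac78]$, with coefficients at most $3\lambda^5$ in absolute value. Therefore

$$\|f\|_\infty\le\tfrac32\lambda^52^{-a/2}\le\frac1{8\lambda},\qquad V(f)\le12\lambda^52^{3a/2}\le\lambda^{25}.$$

We obtain variables $U_\tau=\mathbf 1_{B_\tau}\chi_\lambda(\eta_J)-H_\tau$, invisible to $Y_J$, with

$$|H_\tau|\le C\lambda^{65}e^{-\tau}\mathbf 1_D\le\tfrac14p_\tau\mathbf 1_D.$$

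Put $U_{\tau_0}=0$. For $\tau_0\le\tau\le\lambda^2$ define

$$\frac{d\mu_J^\tau}{d\mu_J}=1-\sum_rU_r+\frac{U_\tau}{p_\tau}.$$

On $B_r$ this density equals $1-\chi_\lambda+\chi_\lambda\mathbf 1_{\{r=\tau\}}/p_\tau$. On $D$ it lies in $[\frac12,\frac32]$, and elsewhere it equals $1$. Hence each $\mu_J^\tau$ is a probability measure that preserves the law of every $Y_J(t)$. Moreover,

$$\sum_\tau p_\tau\mu_J^\tau=\mu_J,\qquad\tfrac12\mathbf 1_D\,\mu_J\le\mu_J^\tau\le\frac2{p_\tau}\mu_J.\tag{9}$$

The density vanishes on $B_r\cap\{\|\eta_J\|\le\lambda\}$ for $r\ne\tau$. So, $\mu_J^\tau$-almost surely,

$$\max|\zeta_I|\le\lambda\ \text{ and }\ \|\eta_J\|\le\lambda\quad\Longrightarrow\quad\max\zeta_I^2\le2\tau.\tag{10}$$

*Step 2: large windows.* The *low* coordinates of a small window $J$ are its $\zeta_I$, together with the entries $\eta_*$ and $2^{-i/8}\eta_{ik}$, $i\le b$, of $\eta_J$. The numbers $2^{-i/8}\eta_{ik}$ with $i>b$ are its *high* coordinates. Let $N_J$ be the largest absolute value of a low coordinate. By (3),

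$$\mu_J(N_J>x)\le C\lambda^{13}e^{-x^2/2}\quad(x\ge1).\tag{11}$$

Fix a large window $Q$ and an integer $\tau$ with $\tau_0\le\tau\le\lambda^2/8$. In this step $J$ runs over the small windows of $c$ with $Q(J)=Q$. There are at most $2^b\le2n^{11}$ of them. We apply Lemma 2 on $Q$ with $\mu=\bigotimes_J\mu_J^\tau$, $G=\sum_JY_J$, $\alpha=n^{-3}$, $A=n$, and the events

$$D_Q=\{\max_JN_J\le\lambda\},\qquad B_Q=\{\lambda<\max_JN_J\le n\}.$$

To define $\pi$, start from $\omega\in B_Q$ and construct $\omega'$ as follows. In each window with $N_J>\lambda$, replace the low coordinates by an independent sample from their Gaussian law conditioned on $E_J=D\cap\{N_J\le\lambda\}$. Keep all other coordinates.

Under $\mu_J$ the low and high coordinates are independent, and $\mu_J(E_J)\ge1/2$. By (9) and (11), resampling therefore sends $\mathbf 1_{\{\lambda<N_J\le n\}}\mu_J^\tau$ to a measure bounded by

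$$\frac4{p_\tau}\mu_J(N_J>\lambda)\,\mathbf 1_{E_J}\mu_J\le\frac8{p_\tau}\mu_J(N_J>\lambda)\,\mathbf 1_{E_J}\mu_J^\tau\le e^{-\lambda^2/3}\,\mathbf 1_{\{N_J\le\lambda\}}\mu_J^\tau.$$

Here we used $p_\tau\ge e^{-\lambda^2/8}$. Sum over the nonempty set of resampled windows. This shows that the second marginal of $\pi$ is at most $q\mathbf 1_{D_Q}\mu$, where

$$q=\big(1+e^{-\lambda^2/3}\big)^{2^b}-1\le e^{-\lambda^2/4}.$$

The difference $G_\omega-G_{\omega'}$ vanishes outside the small windows, which lie in the core of $Q$. By (3), its absolute value on each $J$ is at most $5n|J|^{1/2}$. Hence

$$\|f\|_\infty\le5n^42^{(a-b)/2}\le\frac1{8n}.$$

Only low coordinates change. Thus $f$ is a combination of at most $n^C$ tents, on intervals of length at least $2^{-2b}$, with coefficients at most $n^C$ in absolute value. So $V(f)\le n^C$.

Put $p=e^{-\lambda^2/8}$ and $\nu_Q^\tau=\mu\otimes\gamma$. Lemma 2 gives a variable $U=\mathbf 1_{B_Q}\chi_n(\eta_Q)-H$ that is invisible under $\nu_Q^\tau$ to $Y_Q=\sum_JY_J+n^{-3}\Xi_Q^{\eta_Q}$. It satisfies

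$$|H|\le n^Ce^{-\lambda^2/4}\mathbf 1_{D_Q}\le p\mathbf 1_{D_Q},$$

so $-p\le U\le1$. The probability measures

$$\nu_Q^{\tau,0}=(1-U)\nu_Q^\tau,\qquad\nu_Q^{\tau,1}=\Big(1+\frac{1-p}pU\Big)\nu_Q^\tau$$

preserve the law of every $Y_Q(t)$, and

$$(1-p)\nu_Q^{\tau,0}+p\,\nu_Q^{\tau,1}=\nu_Q^\tau,\qquad\nu_Q^{\tau,0}\big(B_Q\cap\{\|\eta_Q\|\le n\}\big)=0.\tag{12}$$

For $\tau>\lambda^2/8$, set $\nu_Q^{\tau,0}=\nu_Q^{\tau,1}=\nu_Q^\tau=(\bigotimes_J\mu_J^\tau)\otimes\gamma$.

*Step 3: the joint law.* Choose $T_c$ with $\mathbb P(T_c=\tau)=p_\tau$. Independently, choose $S\in\{0,1\}$ with $\mathbb P(S=1)=p$. Given $(T_c,S)$, let the coordinates belonging to different large windows be independent, with laws $\nu_Q^{T_c,S}$.

Averaging first over $S$ and then over $T_c$ shows that each $\eta_Q$ has law $\gamma$ and that the coordinates of each small window have law $\mu_J$. Now consider the vector in assertion 1. Given $T_c$, Lemma 3 for the large windows allows us to compute its law under $\bigotimes_Q\nu_Q^{T_c}$. After this replacement the $\eta_Q$ are independent of each other and of everything else. Lemma 3 for the small windows then allows us to replace $\sum_\tau p_\tau\bigotimes_J\mu_J^\tau$ by $\bigotimes_J\mu_J$. This proves assertion 1.

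Assertion 2 follows from $\mathbb Ee^{T_c}\le e^{\tau_0}+\lambda^{68}$.

For assertion 3, discard the following events.

- $T_c>\lambda^2/8$ or $S=1$. This has probability at most $3\lambda^{66}e^{-\lambda^2/8}$.
- Some $N_J$ or $\|\eta_Q\|$ exceeds $n$. By (3) and (11), this has probability at most $C2^n\lambda^{13}e^{-n^2/2}$.
- Some high coordinate of a small window exceeds $1$ in absolute value. Since $2^{b/4}\ge n^{11/4}$, this has probability at most $2^{n+2}\sum_{i>b}2^i\exp(-2^{i/4}/2)\le e^{-n}$.

These probabilities sum to at most $e^{-\lambda^2/9}$. Outside the discarded events, (12) gives $N_J\le\lambda$ for every small window, almost surely. Hence $\|\eta_J\|\le\lambda$, and (10) gives $\zeta_I^2\le2T_c$. ∎

We now add up the functions $Y_c$. The numbers $\sigma_I$ are chosen to compensate exactly for the variance carried by the masks. Write $c(I)$ for the class of $I$.

**Theorem 2.** *There is a weak Brownian motion of order three of the form*

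$$X_t=\frac1{\sqrt2}\Big(\ell_t+\sum_{I\in\mathcal D}\theta_I\big(\Lambda_I(t)-\Lambda_I(0)\big)\Big),\qquad0\le t\le1,\tag{13}$$

*together with independent variables $T_c\ge0$, indexed by the classes of all levels $n\ge n_0$, such that $\mathbb Ee^{T_c}\le\lambda_n^{69}$ for classes of level $n$, and*

$$\mathbb P(|\theta_I|>x)\le2e^{-x^2/16}\qquad(I\in\mathcal D,\ x>0),\tag{14}$$

$$\mathbb P\Big(|\theta_I|>\sqrt{2T_{c(I)}}+2\ \text{ for some }I\in\mathcal D_j\Big)\le Ce^{-(Lj)^2/10}\qquad(j\ge n_0).\tag{15}$$

*Proof.* Each mask coordinate in (8) multiplies exactly one tent, with a positive deterministic weight. Tents outside $\mathcal D$ vanish on $[0,1]$ and may be ignored. Put $r(i)=2^{-i/8}\mathbf 1_{\{i\ge0\}}$ and

$$m_{j,n}=64\lambda_n\big(\lambda_n^{-3}r(j-n+a_n)+n^{-2}r(j-n+b_n)\big).$$

Fix $I\in\mathcal D_j$. In each class, at most one small and one large mask involve $\Lambda_I$. Consequently $m_{j,n}$ bounds the sum of the weights attached to $\Lambda_I$ by the masks of all classes of level $n$. When these classes satisfy the inequalities in assertion 3 of Theorem 1, $m_{j,n}$ also bounds the absolute value of their masks' contribution to the coefficient of $\Lambda_I$.

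For $n\ge n_0$ we have $a_{n+2}\le a_n+1$ and $b_{n+2}\le b_n+1$. The maps $n\mapsto n-a_n$ and $n\mapsto n-b_n$ are therefore at most two-to-one. For $n_0$ large enough it follows that

$$\sum_{n\ge n_0}m_{j,n}\le\frac12,\qquad\sum_{n_0\le n<j/2}m_{j,n}\le C2^{-j/16},\qquad m_{j,n}=0\ \text{ for }n>2j.\tag{16}$$

Let $s_I\le1/4$ be the sum of the squares of all mask weights attached to $\Lambda_I$, and put $\sigma_I=\sqrt{1-s_I}$. Sample the classes independently according to Theorem 1. Independently of them, take $\ell$ as in (1), and take independent standard normal $\zeta_I$ at the levels below $n_0$. Let $\theta_I$ be $\sigma_I\zeta_I$ plus the contribution of all masks to the coefficient of $\Lambda_I$.

Suppose that $\xi$ is a linear combination of standard normal variables, dependent or not, with nonnegative weights summing to at most $w$. Jensen's inequality gives $\mathbb E\exp(\xi^2/(4w^2))\le\sqrt2$, so

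$$\mathbb P(|\xi|>x)\le2e^{-x^2/(4w^2)}.\tag{17}$$

With $w=2$ this proves (14). By the Borel–Cantelli lemma, $\max_{I\in\mathcal D_j}|\theta_I|\le j$ eventually. Hence (13) converges uniformly almost surely, and $X$ is continuous.

To prove (15), intersect the events in assertion 3 of Theorem 1 over all classes with levels in $[j/2,2j]$. The complement has probability at most $Ce^{-(Lj)^2/10}$. On the intersection, $|\zeta_I|\le\sqrt{2T_{c(I)}}$ for every $I\in\mathcal D_j$, and the masks of these classes contribute at most $1/2$ to $|\theta_I|$. The only other contribution comes from classes of level below $j/2$. By (16) and (17), it exceeds $1$ in absolute value for some $I\in\mathcal D_j$ with probability at most $2^{j+3}\exp(-2^{j/8}/C)$. This proves (15).

It remains to identify the marginals. For fixed $t$, expand every $\theta_I$ in (13) into its coordinates. The expected absolute values of the resulting terms have a finite sum, so we may regroup them:

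$$\sqrt2X_t=\ell_t+\sum_{j<n_0}\sum_{I\in\mathcal D_j}\sigma_I\zeta_I\big(\Lambda_I(t)-\Lambda_I(0)\big)+\sum_c\big(Y_c(t)-Y_c(0)\big)\quad\text{a.s.}$$

The summands are independent. By assertion 1 of Theorem 1, $(X_{t_1},X_{t_2},X_{t_3})$ has the law it would have if all coordinates were independent. In that case the $\theta_I$ are independent normal variables of variance $\sigma_I^2+s_I=1$, and (13) is the Brownian motion (1). ∎

**Theorem 3.** *Let $X$ be the process of Theorem 2, and let $0<\varepsilon'<\varepsilon$. For every $0<\delta\le2^{-4}$,*

$$\mathbb P\left(M_h(X,\delta)>\sqrt{1+\varepsilon}\right)\le C(\varepsilon,\varepsilon')\left(L\tfrac1\delta\right)^{-\varepsilon'}.$$

*Proof.* In this proof constants may depend on $\varepsilon$ and $\varepsilon'$. Put $\varepsilon''=(\varepsilon+\varepsilon')/2$, and fix a positive integer $R$ such that

$$\sqrt{1+\varepsilon''}+20\cdot2^{-R/2}\sqrt{3+\varepsilon}<\sqrt{1+\varepsilon}.\tag{18}$$

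For large $n$, let $A_n$ be the event on which the following four statements hold.

(a) $|\theta_I|\le\sqrt{2T_{c(I)}}+2$ at all levels in $[n/2,3n/2]$.

(b) $T_c\le(3+\varepsilon)Ln$ for all classes of these levels.

(c) $\sum_{c\in\mathcal C}T_c\le(1+\varepsilon'')Ln$ for every set $\mathcal C$ of at most $8R+4$ classes with levels in $[n-R,n+R]$.

(d) $|\theta_I|\le n+j$ for all $j\ge0$ and $I\in\mathcal D_j$, and the Lipschitz constant of $\ell$ is at most $n$.

By (14) and (15), the probability that (a) or (d) fails decays faster than any power of $n$. By Markov's inequality, (b) fails with probability at most $C(Ln)^{70}n^{-2-\varepsilon}$. There are at most $C(Ln)^{8R+4}$ sets in (c). Since the $T_c$ are independent, each set violates (c) with probability at most $C(Ln)^{69(8R+4)}n^{-1-\varepsilon''}$. Altogether,

$$\mathbb P(A_n^c)\le Cn^{-1-\varepsilon'}.\tag{19}$$

Now work on $A_n$, and let $2^{-n-1}<s-t\le2^{-n}$. By (13),

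$$\frac{X_s-X_t}{\sqrt{s-t}}=\frac{\ell_s-\ell_t}{\sqrt{2(s-t)}}+\sum_{j\ge0}\sum_{I\in\mathcal D_j}\theta_I\Delta_I.$$

The levels with $|j-n|\le R$ contain at most $8R+4$ intervals with $\Delta_I\ne0$. If two of these have the same grid and the same level $j$, their positions differ by at most $2^R+1$, which is less than $\lambda_j$ for large $n$. These intervals therefore lie in distinct classes. By (a), (c), (2) and the Cauchy–Schwarz inequality, they contribute at most

$$\sqrt{2(1+\varepsilon'')Ln}+2\sqrt{8R+4}$$

in absolute value. By (a), (b) and (2), the levels with $R<|j-n|\le n/2$ contribute at most

$$20\cdot2^{-R/2}\Big(\sqrt{2(3+\varepsilon)Ln}+2\Big).$$

By (d) and (2), the remaining levels and $\ell$ contribute at most $Cn2^{-n/4}$.

On the other hand, $h(s-t)/\sqrt{s-t}\ge\sqrt{2L(nL2)}\sim\sqrt{2Ln}$. In view of (18), for all large $n$ we have $|X_s-X_t|\le\sqrt{1+\varepsilon}\,h(s-t)$ on $A_n$. Summing (19) over $n\ge\lfloor\log_2(1/\delta)\rfloor$ proves the theorem for small $\delta$. Enlarging the constant covers the other values of $\delta$. ∎

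### 3.3 Consequences

Brownian motion has exceptional times at which its increments are of order $g$, the fast times of Orey and Taylor [14]. The process $X$ has none.

**Corollary 1.** *For the process of Theorem 2, almost surely, $\lim_{\delta\to0}M_h(X,\delta)\le1$. In particular, almost surely,*

$$\limsup_{\delta\downarrow0}\frac{|X_{t+\delta}-X_t|}{h(\delta)}\le1\quad\text{for all }t\in[0,1)\text{ simultaneously}.$$

*Proof.* The quantity $M_h(X,\delta)$ is monotone in $\delta$. Let $\delta\to0$ and then $\varepsilon\to0$ in Theorem 3. ∎

Moduli between $h$ and $g$ also occur. Write $\operatorname{osc}(Y,\delta)=\sup_{|s-t|\le\delta}|Y_s-Y_t|$.

**Corollary 2.** *For each $\kappa\in[0,1]$ there is a weak Brownian motion $Y$ of order three such that $\operatorname{osc}(Y,\delta)/g(\delta)\to\kappa$ almost surely as $\delta\to0$. For each $\beta\in(0,1)$ there is one such that $\operatorname{osc}(Y,\delta)/\sqrt{\delta(L\frac1\delta)^\beta}$ almost surely stays bounded away from $0$ and $\infty$ as $\delta\to0$.*

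*Proof.* For the first claim take $Y=\kappa W+\sqrt{1-\kappa^2}X$ with $W$ independent of $X$, and use Lévy's theorem and Corollary 1.

For the second, put $d_I=\frac12(j+1)^{(\beta-1)/2}$ for $I\in\mathcal D_j$ in the first grid, and $d_I=0$ in the second grid. Repeat the construction of Theorem 2 with $\sigma_I^2=1-s_I-d_I^2$, and call the result $X'$. Our estimates used only $\sigma_I\in[0,1]$, so $\operatorname{osc}(X',\delta)=O(h(\delta))$ almost surely.

Let $G=2^{-1/2}\sum_Id_IZ_I\Lambda_I$, with new independent standard normal $Z_I$. The last part of the proof of Theorem 2 shows that $Y=X'+G$ is a weak Brownian motion of order three. Almost surely, $\max_{I\in\mathcal D_j}|d_IZ_I|$ is of exact order $j^{\beta/2}$. By (2), $\operatorname{osc}(G,2^{-j})=O(2^{-j/2}j^{\beta/2})$. The matching lower bound holds because $d_IZ_I\sqrt{|I|/2}$ is the difference of the increments of $G$ over the two halves of $I$, for $I$ in the first grid. The term $X'$ is negligible in comparison. ∎

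## 4 Lower Bounds for Local and Global Maximal Deviations

In this section we show that the modulus, the tail exponent and the order three in our example are all best possible.

### 4.1 Preliminaries

The first part of the next lemma is the inequality of Chung and Erdős [4].

**Lemma 4.** (i) *Let $A_1,\dots,A_N$ be events with $\mathbb P(A_i\cap A_j)\le\kappa\,\mathbb P(A_i)\mathbb P(A_j)$ for $i\ne j$, and put $\Sigma=\sum_i\mathbb P(A_i)$. Then $\mathbb P(\bigcup_iA_i)\ge\Sigma/(1+\kappa\Sigma)$.*

(ii) *Let $Z_1,Z_2$ be jointly normal and standard, with correlation $\rho\in[0,\rho_0]$. If $u\to\infty$ and $\rho_0u^2\to0$, then, uniformly in $\rho$,*

$$\mathbb P(Z_1>u,\ Z_2>u)\le(1+o(1))\,\mathbb P(Z_1>u)^2.$$

*Proof.* The number of events that occur has mean $\Sigma$ and second moment at most $\Sigma+\kappa\Sigma^2$. The Cauchy–Schwarz inequality gives (i).

For (ii), insert $2xy\le x^2+y^2$ in the joint density. This bounds the probability by

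$$\sqrt{\frac{1+\rho}{1-\rho}}\ \Big(1-\Phi\big(u/\sqrt{1+\rho}\big)\Big)^2.$$

Now use $1-\Phi(u)\sim\varphi(u)/u$. ∎

### 4.2 Lower bounds for orders two and four

**Theorem 4.** *Let $X$ be any weak Brownian motion of order two. For fixed $\varepsilon>0$ and $\delta\to0$,*

$$\mathbb P\Big(\sup_{0<t\le\delta}\frac{X_t}{h(t)}>\sqrt{1+\varepsilon}\Big)\ge\left(L\tfrac1\delta\right)^{-\varepsilon-o(1)}.$$

*Moreover, $\limsup_{t\to0}X_t/h(t)\ge1$ almost surely.*

*Proof.* Allow any $\varepsilon>-1$. Put $N=L\frac1\delta$ and $u=\sqrt{2(1+\varepsilon)L(2N)}$. For $0\le i\le N/LN$ let $t_i=\delta N^{-i}$ and $A_i=\{X_{t_i}>u\sqrt{t_i}\}$. Since $t_i\ge\delta^2$, the event $A_i$ implies $X_{t_i}>\sqrt{1+\varepsilon}\,h(t_i)$.

Any two of the variables $X_{t_i}/\sqrt{t_i}$ are jointly normal, with correlation in $[0,N^{-1/2}]$. Lemma 4 therefore applies with $\kappa=1+o(1)$ and $\Sigma=N^{-\varepsilon+o(1)}$. For $\varepsilon>0$ this gives the first assertion. For $-1<\varepsilon<0$ the probability in the statement tends to one as $\delta\to0$. It is nondecreasing in $\delta$, so it equals one for every $\delta$. Letting $\varepsilon\uparrow0$ gives the second assertion. ∎

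**Corollary 3.** *The process $X$ of Theorem 2 satisfies, for fixed $\varepsilon>0$ and $\delta\to0$,*

$$\mathbb P\left(M_h(X,\delta)>\sqrt{1+\varepsilon}\right)=\left(L\tfrac1\delta\right)^{-\varepsilon+o(1)},$$

*and, almost surely,*

$$\limsup_{\delta\to0}\ \sup_{\substack{0\le t<s\le1\\ s-t\le\delta}}\frac{|X_s-X_t|}{\sqrt{2\delta L_2\frac1\delta}}=1.$$

*Proof.* Combine Theorem 3 and Corollary 1 with Theorem 4, using that $X_0=0$ and that $h$ is increasing near zero. ∎

Our last theorem shows that a fourth observation time restores the modulus $g$. Its upper bound is Lévy's classical argument [11].

**Theorem 5.** *Let $X$ be any weak Brownian motion of order four. For fixed $\varepsilon>0$ and $\delta\to0$,*

$$\mathbb P\left(M_g(X,\delta)>\sqrt{1+\varepsilon}\right)=\delta^{\varepsilon+o(1)}.$$

*Moreover, $\operatorname{osc}(X,\delta)/g(\delta)\to1$ almost surely.*

*Proof.* For $\varepsilon>-1$, the events

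$$A_i=\{X_{i\delta}-X_{(i-1)\delta}>\sqrt{1+\varepsilon}\,g(\delta)\},\qquad1\le i\le1/\delta,$$

are pairwise independent. Lemma 4(i) applies with $\kappa=1$ and $\Sigma=\delta^{\varepsilon+o(1)}$. For $\varepsilon>0$ this gives the lower bound on the probability. For $-1<\varepsilon<0$, the probability that no $A_i$ occurs is at most $\delta^{|\varepsilon|+o(1)}$. Apply the Borel–Cantelli lemma along $\delta=q^k$, use the monotonicity of $\operatorname{osc}(X,\cdot)$, and let $q\uparrow1$ and $\varepsilon\uparrow0$. This gives $\liminf_{\delta\to0}\operatorname{osc}(X,\delta)/g(\delta)\ge1$.

For the upper bounds, fix $0<\varepsilon'<\varepsilon$ and a positive integer $R$, and put $m=\lfloor\log_2(1/\delta)\rfloor$. Outside an event of probability at most

$$\sum_{j\ge m}2^{j+R+1}2^{-(1+\varepsilon')j}\le C(R,\varepsilon')\,\delta^{\varepsilon'},$$

we have $|X_s-X_t|\le\sqrt{2(1+\varepsilon')|s-t|L2^j}$ for all $j\ge m$ and all $s,t\in2^{-j}\mathbb Z\cap[0,1]$ with $|s-t|\le2^{R+1-j}$.

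Given arbitrary $s,t$ with $2^{-n-1}<s-t\le2^{-n}$ and $n\ge m\ge R$, round them down to the grids $2^{-j}\mathbb Z$, $j\ge n+R$, and telescope. This yields

$$|X_s-X_t|\le\sqrt{1+\varepsilon'}\,\big(1+C2^{-R/2}+CR/n\big)\,g(s-t).$$

For $R$ large and then $\delta$ small, the right side is at most $\sqrt{1+\varepsilon}\,g(s-t)$. Since $\varepsilon'<\varepsilon$ was arbitrary, the upper bound on the probability follows. By the monotonicity of $M_g(X,\cdot)$, it also gives $\limsup_{\delta\to0}\operatorname{osc}(X,\delta)/g(\delta)\le1$ almost surely. ∎

*Remark 3.* Order two cannot be lowered to order one in Theorem 4, as the process $\sqrt t\,Z$ with $Z$ standard normal shows. Among weak Brownian motions of order $k$ on $[0,1]$, the best attainable global modulus is thus $h$ for $k=2,3$, and $g$ for every $k\ge4$.
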